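# A Regularization Semismooth Newton Method Can Converge to Non-solutions on Non-polyhedral Symmetric Cones When $\theta>0$ and $p\neq2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Gu and Wang [Numer. Math. Theor. Meth. Appl., 5 (2012), pp. 186–204] proved global convergence of a non-monotone regularization Newton method built on an NCP-function with parameters $\theta$ and $p$, and asked about its extension to symmetric cones. For the spectral extension with $\theta\in(0,1]$ on a non-polyhedral symmetric cone, we show that their theorem carries over to monotone problems if and only if $p=2$. For $p\ne2$ we construct an open set of positive definite maps $M$ such that, for every $f(x)=Mx+c$, the method converges to a non-solution from all sufficiently distant starting points in an open cone. The initial regularization parameter may be any number in $(0,1)$ if $p>2$, and must be sufficiently small if $p<2$. For $p>2$, the maps can be arbitrarily close to the identity. In contrast, for $c=0$ and almost all of these maps, the unregularized method finds the solution in one step from almost every point.

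**AMS subject classifications:** 90C33, 65K10, 17C20

**Key words:** Symmetric cone complementarity problem, regularization, semismooth Newton method, non-monotone line search, failure of global convergence.

## 1. Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra of dimension $n$, with unit $e$, trace inner product and cone of squares $K$ (see [1]). Given a continuously differentiable map $f:\mathbb V\to\mathbb V$, the symmetric cone complementarity problem asks for $x$ with

$$x\in K,\qquad f(x)\in K,\qquad \langle x,f(x)\rangle=0. \tag{1.1}$$

For polyhedral $K$ this is the nonlinear complementarity problem (NCP). The smallest non-polyhedral case is the algebra $\mathbb S^2$ of real symmetric $2\times2$ matrices, whose cone is the three-dimensional second-order cone.

For scalars $a,b$, Hu, Huang and Chen [2] introduced the function

$$\omega(a,b):=\big(\theta(|a|^p+|b|^p)+(1-\theta)|a-b|^p\big)^{1/p}-a-b,\qquad \theta\in(0,1],\quad p>1. \tag{1.2}$$

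Lu, Gu and Wang [3] combined it with the symmetric perturbation $T_\mu(x,y):=(x+\mu y,\,y+\mu x)$ of [4]. For $z=(\mu,x)$ they set

$$\Phi(z):=\omega\big(T_\mu(x,f(x))\big),\qquad H(z):=(\mu,\Phi(z)),\qquad \Psi(z):=\|H(z)\|^2. \tag{1.3}$$

They solved $H(z)=0$ by a Newton method in the style of [5, 6], with the non-monotone line search of [7]. By [3, Theorem 4.1], if a $P_0$-NCP has a nonempty bounded solution set, then the iterates are bounded and accumulate only at solutions. Their experiments favour $p=5$, $\theta\in[0.25,0.75]$ and $\mu_0=0.1$, and rank the unregularized choice $\mu_0=0$ last. They close by asking whether the function extends to symmetric cones and yields methods for (1.1).

Formulas (1.2) and (1.3) make sense in $\mathbb V$ through the spectral calculus, and this is the extension studied here. For $p=2$, Pan and Chen [8] proved that $\|\omega\|^2$ is continuously differentiable. For $\theta=1$, Kum and Lim [9] asked whether $\omega$ is a complementarity function, and Zhang and Gao [10] treated integer exponents. Also for $\theta=1$, Pan, Kum, Lim and Chen [11] proved that the merit function on second-order cones is smooth for $1<p<4$, and gave a condition for its coerciveness. These results do not decide whether the Newton method converges.

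We prove the following for every non-polyhedral $K$ and every $\theta\in(0,1]$.

- If $p=2$, the convergence theorem of [3] holds for monotone problems with a nonempty bounded solution set (Theorem 4.1).
- If $p>2$ and $0<\mu_0<1$, or if $p<2$ and $\mu_0>0$ is small, it fails on an open set of strongly monotone affine problems (Theorem 4.2). From every distant starting point in an open cone, all iterations are well defined and the iterates converge, but $\Psi$ never falls below $99\%$ of its initial value. This covers the parameters recommended in [3] and every finite line search memory.
- On almost all of the homogeneous linear problems among these examples, the choice $\mu_0=0$ gives the solution in one step from almost every point (Corollary 4.1).

The first statement uses standard arguments and shows that the second is sharp in $p$.

Powell [12] discovered that Newton's method with a line search can converge to a singular point that is not stationary. Byrd, Marazzi and Nocedal [13] analysed this phenomenon, and Wächter and Biegler [14] found a related failure of interior point methods. Our limit points are of Powell's type. Here, however, the nonlinearity is prescribed by (1.2), and only a positive definite linear map may be chosen. Singularity of a Newton matrix is not enough for failure: we must make the singular set attract the iterates, and make the non-monotone line search reject every long step.

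Section 2 collects properties of $\omega$, and Section 3 states the method. Section 4 proves the main theorems, using two examples in $\mathbb S^2$ that are constructed in Section 5. Section 6 concludes.

We always assume $\theta\in(0,1]$ and $p>1$. The symbols $\preceq$ and $\prec$ denote the order given by $K$, and also the usual order of self-adjoint operators. A linear map $M$ is *positive definite* if $\langle x,Mx\rangle>0$ for $x\neq0$; it need not be self-adjoint. We write $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$. The partial derivatives of $\Phi$ are $E:=D_x\Phi$ and $\Phi_\mu$. Finally,

$$W:=\theta(|a|^p+|b|^p)+(1-\theta)|a-b|^p,\qquad w:=W^{1/p}.$$

## 2. Preliminaries

The function $\omega$ is continuous, symmetric in $a$ and $b$, and positively homogeneous of degree one. We need the following consequence of classical matrix inequalities.

**Lemma 2.1.** *For all $a,b\in\mathbb V$ we have $\omega(a,b)\succeq-(2-\theta)a$. Moreover, $\omega(a,b)=0$ if and only if $a,b\in K$ and $\langle a,b\rangle=0$.*

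**Proof.** By the Shirshov–Cohn theorem [15], the subalgebra generated by $a,b,e$ is isomorphic to a Jordan algebra of real symmetric matrices. So we may assume that $a,b$ are such matrices. The $p$-th root is operator concave and operator monotone [16], hence

$$w\succeq\theta(|a|^p+|b|^p)^{1/p}+(1-\theta)|a-b|\succeq\theta b+(1-\theta)(b-a).$$

This is the first assertion.

If $\omega(a,b)=0$, it follows that $a\succeq0$, and by symmetry $b\succeq0$. Since $-b\preceq a-b\preceq a$, Weyl's monotonicity principle gives $\operatorname{tr}|a-b|^p\le\operatorname{tr}a^p+\operatorname{tr}b^p$. Thus

$$\operatorname{tr}(a+b)^p=\operatorname{tr}W\le\operatorname{tr}a^p+\operatorname{tr}b^p .$$

The two matrices $\begin{pmatrix}a&\pm a^{1/2}b^{1/2}\\ \pm b^{1/2}a^{1/2}&b\end{pmatrix}$ have the same nonzero eigenvalues as $a+b$, and their average is $\operatorname{diag}(a,b)$. Strict convexity of $\operatorname{tr}|\cdot|^p$ forces them to be equal, so $ab=0$. The converse follows by simultaneous diagonalization. $\square$

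We call $(a,b)$ *regular* if $a$, $b$ and $a-b$ are invertible. Near a regular pair, $\omega$ is infinitely differentiable, and Euler's identity gives $D\omega(a,b)[a,b]=\omega(a,b)\ne0$.

**Lemma 2.2.** *At a regular pair, $D\omega(a,b):\mathbb V\times\mathbb V\to\mathbb V$ is onto.*

**Proof.** Let $J_x$ be the derivative of $|\cdot|^p$ at an invertible $x$. It is self-adjoint, and it acts on the Peirce spaces of $x$ by the divided differences of $|\cdot|^p$ at the eigenvalues of $x$ [17]. In particular, $J_x\preceq J_{|x|}$ and $J_{|x|}\succ0$. We have

$$D\omega(a,b)[u,v]=J_w^{-1}\big(\theta J_au+\theta J_bv+(1-\theta)J_{a-b}(u-v)\big)-u-v. \tag{2.1}$$

The integral representation of the $p$-th root gives

$$J_w^{-1}=\frac{\sin(\pi/p)}{\pi}\int_0^\infty P\big((W+se)^{-1}\big)\,s^{1/p}\,ds .$$

Inversion reverses order in the interior of $K$. Also, $0\prec x\prec y$ implies $P(x)\prec P(y)$, because $P(u)K\subseteq K$ and

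$$\langle(P(y)-P(x))u,u\rangle=\langle P(u)(y-x),y+x\rangle>0\qquad(u\ne0).$$

Hence $W\succ\theta|a|^p$ yields $J_w\succ\theta^{1-1/p}J_{|a|}\succeq\theta J_a$. Likewise $J_w\succ\theta J_b$. By (2.1), the map $u\mapsto D\omega(a,b)[u,u]$ is invertible. $\square$

Computations in $\mathbb S^2$ will use the following formula. Suppose $d:=B_{11}-B_{22}>0$, and put $\vartheta:=2B_{12}/\big(d+\sqrt{d^2+4B_{12}^2}\big)$. The eigenvalues of $B$ are $\lambda_1=B_{11}+\vartheta B_{12}$ and $\lambda_2=B_{22}-\vartheta B_{12}$. For any scalar function $\varphi$,

$$\varphi(B)=\begin{pmatrix}\varphi(\lambda_1)&0\\0&\varphi(\lambda_2)\end{pmatrix}+\frac{\varphi(\lambda_1)-\varphi(\lambda_2)}{1+\vartheta^2}\begin{pmatrix}-\vartheta^2&\vartheta\\ \vartheta&\vartheta^2\end{pmatrix}. \tag{2.2}$$

## 3. The Semismooth Newton Method

We restate the method of [3] in $\mathbb V$, writing $\Psi_k:=\Psi(z^k)$.

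**Algorithm 3.1.**

**Step 0** Fix $\delta,\gamma\in(0,1)$, $\sigma\in(0,1/2)$, $t\in[1/2,1]$, $\varepsilon_0>0$, an integer $m\geq1$, and $\mu_0>0$ with $\gamma\mu_0<1$. Take $z^0=(\mu_0,x^0)$, $\beta_{-1}=\gamma$ and $k=0$.

**Step 1** Stop if $\Psi_k=0$. Otherwise put $\beta_k:=\min\{\gamma,\gamma\Psi_k^t,\beta_{k-1}\}$.

**Step 2** Take $V$ in the Clarke Jacobian $\partial H(z^k)$ and solve

$$V\Delta z^k=-H(z^k)+(\mu_0\beta_k,0). \tag{3.1}$$

**Step 3** Take a reference value $C_k$ with

$$\Psi_k\le C_k\le\max\{\Psi_j:\max(0,k-m)\le j\le k\},\qquad C_k=\Psi_k\ \text{ if }\Psi_k<\varepsilon_0. \tag{3.2}$$

Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ satisfying

$$\Psi(z^k+\alpha\Delta z^k)\le C_k-2\sigma(1-\gamma\mu_0)\alpha\Psi_k. \tag{3.3}$$

**Step 4** Put $z^{k+1}:=z^k+\alpha_k\Delta z^k$, increase $k$ by one, and return to Step 1.

The averaging rule of [3] satisfies (3.2), by its definition and [3, Lemma 3.1(a)]. So does the monotone rule $C_k=\Psi_k$. Our results hold for all choices allowed by (3.2). In our examples $H$ is smooth near every iterate, so $V$ is the ordinary Jacobian.

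The *unregularized method* is Algorithm 3.1 with $\mu_0=0$.

**Proposition 3.1.** *For almost every linear map $M$, the unregularized method applied to $f(x)=Mx$ reaches the solution $0$ in one step from almost every $x^0$.*

**Proof.** Suppose that $(x^0,Mx^0)$ is regular and $E(0,x^0)$ is nonsingular. Since $Ex^0=\Phi(0,x^0)$, equation (3.1) gives $\Delta z^0=(0,-x^0)$, and (3.3) accepts $\alpha=1$.

It remains to see that these two conditions hold almost everywhere. Fix an invertible $x$. For almost every $y$, the pair $(x,y)$ is regular. Then $\ker D\omega(x,y)$ has dimension $n$ and does not contain $(x,y)$. A generic $n$-dimensional subspace through $(x,y)$ is therefore complementary both to this kernel and to $\{0\}\times\mathbb V$. Such a subspace is the graph of a map $M$ with $E(0,x)$ nonsingular. So $\det E(0,x)$ is a nonzero polynomial on the affine space $\{M:Mx=y\}$. Fubini's theorem completes the proof. $\square$

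## 4. Convergence and Non-convergence of Algorithm 3.1

We first treat $p=2$, following the pattern of [3, 5].

**Theorem 4.1.** *Let $p=2$ and $\theta\in(0,1]$. Suppose that $f$ is monotone and that (1.1) has a nonempty bounded solution set. Then Algorithm 3.1 is well defined, $\{z^k\}$ is bounded, and every accumulation point has the form $(0,x^*)$ with $x^*$ a solution.*

**Proof.** We first show that $(x,y)\mapsto(x^2+y^2)^{1/2}$ is nonexpansive, an inequality of Araki–Yamagami type [18]. Let $r=(x^2+y^2+\epsilon e)^{1/2}$ with $\epsilon>0$. The map $P(r)^{-1}(P(x)+P(y))$ preserves $K$ and sends $e$ to an element $\preceq e$. Its powers are therefore bounded, which gives $P(x)+P(y)\preceq P(r)$. Consequently $L(x)^2+L(y)^2\preceq L(r)^2$, and the derivative $L(r)^{-1}(L(x),L(y))$ of $r$ has norm at most one. Now let $\epsilon\to0$.

Let $(a,b)=T_\mu(x,f(x))$ with $\mu>0$, and use primes for the same quantities at $(\mu,x')$. We have $W=\frac\theta2s^2+(1-\frac\theta2)d^2$, where $s=(1+\mu)(x+f(x))$ and $d=(1-\mu)(x-f(x))$. Monotonicity gives

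$$\|s-s'\|\ge\|x-x'\|,\qquad \|d-d'\|\le\frac{|1-\mu|}{1+\mu}\|s-s'\|.$$

Hence there is a continuous function $c(\mu)>0$ such that

$$\|w-w'\|\le(1-c(\mu))\|s-s'\|,\qquad \|\Phi(\mu,x)-\Phi(\mu,x')\|\ge c(\mu)\|x-x'\|. \tag{4.1}$$

Since $s$ is continuously differentiable, the differentiated form of the first inequality survives limits and convex combinations. Thus the block $E$ of every $V\in\partial H(z)$ satisfies $\|E^{-1}\|\le1/c(\mu)$.

The function $\Psi$ is continuously differentiable by [8], so $\nabla\Psi=2V^*H$. Induction gives $0<\mu_0\beta_k\le\mu_k\le\mu_0$. Since $\beta_k\le\gamma\Psi_k^{1/2}$,

$$\langle\nabla\Psi(z^k),\Delta z^k\rangle\le-2(1-\gamma\mu_0)\Psi_k .$$

The algorithm is therefore well defined, and $\Psi_k\le\Psi_0$ for all $k$.

Suppose that $\inf_k\beta_k>0$. Then $\mu_k$ and $\Psi_k$ stay away from zero. By (4.1) and the bound on $E^{-1}$, the sequences $z^k$ and $\Delta z^k$ are bounded. Uniform continuity of $\nabla\Psi$ on bounded sets gives $\inf_k\alpha_k>0$. By (3.2) and (3.3), the maximum of the last $m+1$ merit values then drops by a fixed amount every $m+1$ iterations, which is impossible.

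Hence $\inf_k\Psi_k=0$. The merit values decrease once they are below $\varepsilon_0$, so $\Psi_k\to0$.

Finally, we use the following result of Ravindran and Gowda [19]. If continuous injective maps $G_k:\mathbb V\to\mathbb V$ converge uniformly on bounded sets to a map with a nonempty compact zero set, then any neighbourhood of that set contains the zeros of $G_k$ for large $k$. Applying it to $G_k=\Phi(\mu_k,\cdot)-\Phi(z^k)$ proves the theorem. $\square$

For $p\neq2$, the failure comes from the following configuration.

**Definition 4.1.** Let $\mu\in(0,1)$, let $\bar M$ be positive definite, and take $f(x)=\bar Mx$. Suppose that $T_\mu(\bar x,\bar M\bar x)$ is regular. Evaluate $\Phi$, $E$, $\Phi_\mu$ and $q:=D_x^2\Phi[h,h]$ at $(\mu,\bar x)$. We call $(\bar M,\bar x,h,\ell)$ a *trap at level $\mu$* if

**(T1)** $Eh=0$, $E^*\ell=0$ and $\langle\ell,\Phi_\mu\rangle\ne0$;

**(T2)** $\langle\Phi,q\rangle>0$, and $\|\Phi(\mu,\bar x+\tau h)\|>\|\Phi(\mu,\bar x)\|$ for all $\tau>0$.

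Its *index* is

$$\kappa:=-\frac{\|\Phi\|^2\,\langle\ell,q\rangle}{\langle\ell,\Phi_\mu\rangle\,\langle\Phi,q\rangle}. \tag{4.2}$$

Positive rescaling of $\bar x$ or $h$ changes neither the conditions nor the index. Since $\Phi=E\bar x$, every trap satisfies $\langle\ell,\Phi\rangle=0$.

**Lemma 4.1.** *Let $K$ be non-polyhedral. From a trap in $\mathbb S^2$ one obtains a trap in $\mathbb V$ at the same level with $\ker E=\mathbb Rh$, while changing $\kappa$ and $\|\bar M-I\|$ arbitrarily little.*

**Proof.** There are orthogonal primitive idempotents $e_1,e_2$ whose joint Peirce space contains an element with square $e_1+e_2$. These three elements span a subalgebra $\mathbb U$ isometrically isomorphic to $\mathbb S^2$.

Place the trap in $\mathbb U$ and put $e'=e-e_1-e_2$. For small $\eta>0$, extend $\bar M$ by $(1+\eta)I$ on $\mathbb U^\perp$, and replace $\bar x$ by $\bar x+\eta e'$. The new pair $(a,b)=T_\mu(\bar x,\bar M\bar x)$ is regular. Along $\bar x+\mathbb U$, the values of $\Phi$ and $\Phi_\mu$ change by constant multiples of $e'$ of size $O(\eta)$. The self-adjoint operators in (2.1) preserve $\mathbb U$, hence also $\mathbb U^\perp$, and so does $E$. Thus (T1) and (T2) persist, and $\kappa$ changes by a factor $1+O(\eta^2)$.

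It remains to reduce the kernel. Put $\mathcal D=D\omega(a,b)T_\mu$, so that $E\xi=\mathcal D(\xi,\bar M\xi)$. By Lemma 2.2, $\ker\mathcal D$ has dimension $n$. The hyperplane $\mathcal H=(\mathcal D^*\ell)^\perp$ contains both $\ker\mathcal D$ and the graph of $\bar M$. The plane $\Pi$ spanned by $(\bar x,\bar M\bar x)$ and $(h,\bar Mh)$ meets $\ker\mathcal D$ in the line through the second vector.

In $\mathcal H/\Pi$, which has dimension $2n-3$, the images of the kernel and the graph have dimensions $n-1$ and $n-2$. An arbitrarily small change of the graph, among subspaces between $\Pi$ and $\mathcal H$, makes these images complementary. The new subspace is the graph of a positive definite map with $\ker E=\mathbb Rh$ and $E^*\ell=0$. The other conditions and the index are unchanged, because $\bar M\bar x$ and $\bar Mh$ are unchanged. $\square$

**Lemma 4.2.** *Suppose that there is a trap at level $\mu_0$ with $\ker E=\mathbb Rh$ and*

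$$0<\kappa':=\frac{\kappa}{(1-\gamma)\mu_0}<\frac1{36m^2}. \tag{4.3}$$

*Then there are a neighbourhood $\mathcal M$ of $\bar M$, a nonempty open cone $\Gamma$ and $R_0>0$ with the following property. Let $f(x)=Mx+c$ with $M\in\mathcal M$ and $c\in\mathbb V$, and let $x^0\in\Gamma$ with $\|x^0\|\ge R_0(1+\|c\|)$. Then:*

*(a) Algorithm 3.1 is well defined, and $H$ is smooth with nonsingular Jacobian near each iterate.*

*(b) $\Psi_k\ge0.99\,\Psi_0$ for all $k$.*

*(c) The iterates converge to a point $(\mu_*,x^*)$ such that $\mu_*>0$, $\nabla_x\Psi(\mu_*,x^*)\neq0$, and $x^*$ does not solve (1.1).*

**Proof.** Normalize $\bar x$ and $h$ so that $\|\Phi\|^2=\langle\Phi,q\rangle=1$.

*Scaling.* For $\pi=(M,c',\lambda)$ with $\lambda\geq0$, let $\Phi^\pi$ be the function (1.3) of the map $\xi\mapsto M\xi+c'$. For $\zeta=(\mu,\xi)$ put

$$\psi(\zeta):=\lambda\mu^2+\|\Phi^\pi(\zeta)\|^2.$$

If $x=s\xi$ and $\pi=(M,c/s,s^{-2})$, then $\Phi(\mu,x)=s\Phi^\pi(\zeta)$ and $\Psi(\mu,x)=s^2\psi(\zeta)$. We work near the *base point* $\zeta=(\mu_0,\bar x)$, $\pi=(\bar M,0,0)$, where $\psi=1$. While the scaled iterates stay near it, $\Psi_k\ge1$. Hence $\beta_k=\gamma$, $\mu_k\in[\gamma\mu_0,\mu_0]$, and (3.1) becomes

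$$\Delta\mu=\gamma\mu_0-\mu,\qquad E\Delta\xi=r:=-\Phi^\pi+(\mu-\gamma\mu_0)\Phi^\pi_\mu. \tag{4.4}$$

At the base point, $\langle\ell,r\rangle=(1-\gamma)\mu_0\langle\ell,\Phi_\mu\rangle\ne0$.

*The direction.* We remove the singularity of the Newton field by a scalar factor, in the manner of Branin [20]. The linear system

$$E\hat h=\nu r,\qquad\langle h,\hat h\rangle=\|h\|^2$$

for $(\hat h,\nu)$ is nonsingular at the base point, where its solution is $(h,0)$. It therefore defines smooth functions $\hat h$ and $\nu$ of $(\zeta,\pi)$ nearby.

If $\nu\ne0$, then $r$ lies in the range of $E$. Since $(E,-r)$ is onto, $E$ is then nonsingular, and the Newton direction is $Y/\nu$, where

$$Y:=(\nu\Delta\mu,\hat h).$$

Differentiating $E\hat h=\nu r$ along $(0,h)$ and pairing with $\ell$ gives, at the base point,

$$D_\zeta\nu[Y]=\langle\ell,q\rangle/\langle\ell,r\rangle=-\kappa'.$$

*Estimates along the direction.* Put $g(\tau):=\psi(\zeta+\tau Y)-\psi(\zeta)$. The step length $\alpha$ corresponds to $\tau=\alpha/\nu$. By (4.4),

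$$g'(0)=-2\nu\big(\|\Phi^\pi\|^2+\lambda\mu(\mu-\gamma\mu_0)\big).$$

At the base point, the bracket equals $1$ and $g''(0)=2$. Hence there are $\tau_0>0$ and a neighbourhood $\mathcal U$ of the base point on which, for $\nu>0$ and $0\le\tau\le\tau_0$,

$$-\tfrac52\nu\tau+\tfrac12\tau^2\le g(\tau)\le-\tfrac32\nu\tau+2\tau^2, \tag{4.5}$$

$$\nu(\zeta)-2\kappa'\tau\le\nu(\zeta+\tau Y)\le\nu(\zeta)-\tfrac12\kappa'\tau. \tag{4.6}$$

After shrinking $\mathcal U$, there is also $c_1>0$ such that

$$g(\tau)\ge c_1\quad\text{whenever }\nu>0,\quad\mu\in[\gamma\mu_0,\mu_0],\quad\tau_0\le\tau\le1/\nu. \tag{4.7}$$

To see this, note that the two components of $T_{\mu'}(\xi,\bar M\xi)$ have positive inner product for $\xi\neq0$ and $\mu'\geq0$. By Lemma 2.1, homogeneity and compactness, $\|\Phi^\pi(\mu',\xi)\|\to\infty$ as $\|\xi\|\to\infty$, uniformly for $\mu'\in[\gamma\mu_0,\mu_0]$ and $\pi$ near its base value. This proves (4.7) for $\tau$ beyond a fixed $\tau_1$. On $[\tau_0,\tau_1]$ it follows from (T2) by continuity.

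Shrink $\mathcal U$ once more so that $Y$ is bounded and, on the closure of $\mathcal U$,

$$|\psi-1|\le\tfrac1{200},\quad|\nu|\le\min\{1,\tau_0\},\quad16m\nu^2<c_1,\quad\langle\xi,M\xi+c'\rangle>0,\quad\nabla_\xi\psi\ne0. \tag{4.8}$$

The last requirement can be met because $\langle\nabla_\xi\psi,\bar x\rangle=2$ at the base point.

*The iteration.* Suppose that $(\zeta^0,\pi)$ is sufficiently close to the base point and $\nu_0>0$. Put $\tau_k=\alpha_k/\nu_k$, reusing the letter $\tau$ for the accepted steps and writing $\bar\tau$ for the constant $\tau_0$ above. We prove by induction that

$$(\zeta^k,\pi)\in\mathcal U,\qquad\nu_k>0,\qquad\delta\nu_k/8\le\tau_k\le\min\{9m\nu_k,\bar\tau\}. \tag{4.9}$$

Assume this for all $j<k$. By (4.3) and (4.6),

$$\Big(1-\frac1{2m}\Big)\nu_j\le\nu_{j+1}\le\nu_j-\tfrac12\kappa'\tau_j .$$

Thus $\nu_k>0$ and

$$\sum_{j<k}\tau_j\le2\nu_0/\kappa'. \tag{4.10}$$

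This bound is independent of $k$ and tends to zero as $(\zeta^0,\pi)$ approaches the base point. So $(\zeta^k,\pi)\in\mathcal U$.

For $\max(0,k-m)\le j<k$ we have $\nu_j\le2\nu_k$, and (4.5) gives $\psi_j-\psi_{j+1}\le4\nu_j^2\le16\nu_k^2$. Therefore

$$0\le S_k:=C_k/s^2-\psi_k\le16m\nu_k^2 .$$

The test (3.3) reads

$$g(\tau)\le S_k-2\sigma(1-\gamma\mu_0)\psi_k\nu_k\tau .$$

Since $2\sigma(1-\gamma\mu_0)\psi_k\le5/4$, inequality (4.5) shows that every $\tau\le\nu_k/8$ passes. Hence $\tau_k\ge\delta\nu_k/8$. By (4.7) and (4.8), every trial value $\tau\ge\bar\tau$ fails. The accepted value thus satisfies

$$\tfrac12\tau_k^2-\tfrac52\nu_k\tau_k\le16m\nu_k^2,$$

so $\tau_k\le9m\nu_k$. This proves (4.9).

By (4.10) the iterates converge. Assertions (a)–(c) now follow from (4.8) and (4.9).

*The starting points.* Since $\nu$ has nonzero derivative along $(0,h)$, there are closed balls $B$ arbitrarily near $\bar x$ such that $\nu>0$ on $\{\mu_0\}\times B$ for all $\pi$ near $(\bar M,0,0)$. Fix such a ball close enough for the argument above, and let $\Gamma$ consist of the positive multiples of its interior points. Suppose $x^0=s\xi^0$ with $\xi^0\in B$ and $\|x^0\|\ge R_0(1+\|c\|)$. For large $R_0$, both $c/s$ and $s^{-2}$ are then as small as required. $\square$

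Propositions 5.1 and 5.2 below provide traps in $\mathbb S^2$ with arbitrarily small positive index. With Lemmas 4.1 and 4.2, they prove our main result.

**Theorem 4.2.** *Let $K$ be non-polyhedral, $\theta\in(0,1]$ and $p\in(1,\infty)\setminus\{2\}$. There is $\bar\mu=\bar\mu(\theta,p)>0$, equal to $1$ when $p>2$, with the following property.*

*For every choice of the parameters of Algorithm 3.1 with $0<\mu_0<\bar\mu$, there are a nonempty open set $\mathcal M$ of positive definite maps, a nonempty open cone $\Gamma$ and $R_0>0$ such that conclusions (a)–(c) of Lemma 4.2 hold whenever*

$$f(x)=Mx+c,\qquad M\in\mathcal M,\qquad c\in\mathbb V,\qquad x^0\in\Gamma,\qquad\|x^0\|\ge R_0(1+\|c\|).$$

*If $p>2$, the set $\mathcal M$ can be chosen in any prescribed neighbourhood of the identity.*

These problems are strongly monotone, so each has exactly one solution. Hence, on a non-polyhedral cone, the statement of Theorem 4.1 is true only for $p=2$. Since $\mathcal M$ is open, Proposition 3.1 gives the following.

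**Corollary 4.1.** *In the setting of Theorem 4.2, let $f(x)=Mx$. For almost every $M\in\mathcal M$, the unregularized method finds the solution in one step from almost every point, whereas Algorithm 3.1 converges to a non-solution from every $x^0\in\Gamma$ with $\|x^0\|\ge R_0$.*

The reason is visible in (4.4). At a trap, $\Phi$ lies in the range of $E$. Only the term that comes from updating $\mu$ takes the right-hand side out of that range.

## 5. Examples

In this section $\mathbb V=\mathbb S^2$. Each example starts from a regular pair $(a,b)$ and a direction $(u,v)\in\ker D\omega(a,b)$. We then choose $\bar M,\bar x,h$ such that

$$T_\mu(\bar x,\bar M\bar x)=(a,b),\qquad T_\mu(h,\bar Mh)=(u,v). \tag{5.1}$$

Then $Eh=0$ and $\Phi(\mu,\bar x+\tau h)=\omega(a+\tau u,b+\tau v)$, and $q$ is the second derivative of this curve at $\tau=0$.

**Proposition 5.1.** *Let $p>2$ and $\mu\in(0,1)$. There are traps at level $\mu$ with $\kappa>0$ for which $\kappa$ and $\|\bar M-I\|$ are arbitrarily small.*

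**Proof.** *Expansion.* Put $\rho=(2\theta)^{1/p}$ and $S=\operatorname{diag}(1,-1)$. For small $\epsilon>0$, consider the pairs

$$a=-\begin{pmatrix}s&\epsilon^{p/2}y\\ \epsilon^{p/2}y&\epsilon g\end{pmatrix},\qquad b=SaS,$$

with coordinates $(s,g,y)$. Here $|b|^p=S|a|^pS$ and $|a-b|^p=\epsilon^{p^2/2}|2y|^pe$, so $\omega=\operatorname{diag}(\omega_1,\omega_2)$. By (2.2),

$$(|a|^p)_{11}=s^p+\epsilon^p\big((p-1)s^{p-2}y^2+o(1)\big),\qquad(|a|^p)_{22}=\epsilon^p\big(g^p+s^{p-2}y^2+o(1)\big).$$

Since $p^2/2>p$, we obtain

$$\begin{aligned}\omega_1&=(\rho+2)s+\epsilon^p\Big(\rho\,\frac{p-1}{p}\,\frac{y^2}{s}+o(1)\Big),\\ \omega_2&=\epsilon\big(\rho(g^p+s^{p-2}y^2)^{1/p}+2g+o(1)\big).\end{aligned} \tag{5.2}$$

As $\epsilon\to0$, the remainders tend to zero in $C^2$ on compact subsets of $\{s>0,\,g>0\}$, and in $C^3$ where also $y\neq0$. In addition, Jensen's inequality $(|a|^p)_{ii}\ge|a_{ii}|^p$ gives the global bounds

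$$\omega_1\ge(\rho+2)s,\qquad\omega_2\ge(\rho+2)\epsilon g. \tag{5.3}$$

*An inflection point.* Let $\Omega(g,y)=\rho(g^p+y^2)^{1/p}+2g$. For $0\le g\le1$, the upper half of the level curve $\Omega=\rho+2$ is the graph of $Y=\sqrt Z$, where

$$Z(g)=\Big(1+\frac2\rho(1-g)\Big)^p-g^p .$$

On $(0,1)$ we have $Z>0$, $Z'<0$ and $Z'''<0$. The function $4Z^{3/2}Y''=2ZZ''-(Z')^2$ has derivative $2ZZ'''<0$. Its limit at $g=1$ is negative, and its limit at $g=0$ is

$$p(p-2)(2/\rho)^2(1+2/\rho)^{2p-2}>0.$$

So $Y''$ has a unique zero $g_*\in(0,1)$. Moreover, $Y'''(g_*)<0$, and $Y''<0$ on $(g_*,1)$.

For $g_0$ near $g_*$, put

$$\varphi_{g_0}(\tau):=\Omega\big(g_0+\tau,\,Y(g_0)+\tau Y'(g_0)\big)-(\rho+2).$$

Then $\varphi_{g_0}''(0)=-\Omega_yY''(g_0)$ changes sign at $g_*$, and $\varphi_{g_*}'''(0)=-\Omega_yY'''(g_*)>0$.

We also have $\varphi_{g_*}(\tau)>0$ for all $\tau>0$. Indeed, the tangent lies strictly above the graph of $Y$ on $(g_*,1]$, and $\Omega\ge(\rho+2)g$ covers $g>1$.

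*The point and the direction.* Let $(a,b)$ have coordinates $(1,g_0,Y(g_0))$. This pair is regular for small $\epsilon$. By (5.2), there is a unique direction $(u,v)$ with coordinates $(\dot s,1,\dot y)$ along which $\omega$ has zero derivative. It satisfies

$$\dot s=O(\epsilon^p),\qquad\dot y=Y'(g_0)+o(1).$$

Write $\omega_i(\tau)$ for the values along the ray, and put $\ell=\operatorname{diag}(-\omega_2(0)/\omega_1(0),\,1)$. Then $\langle\ell,\omega(a,b)\rangle=0$.

The continuous function $g_0\mapsto\epsilon^{-1}\langle\ell,q\rangle$ converges uniformly near $g_*$ to $\varphi''_{g_0}(0)$. By the intermediate value theorem, we can choose $g_0=g_0(\epsilon)\to g_*$ such that

$$\langle\ell,q\rangle=\epsilon^{p+2}. \tag{5.4}$$

*Condition (T2).* Below, $c_0$ and $C$ are positive constants independent of $\epsilon$. By (5.2), $\omega_1''\ge c_0\epsilon^p$ on $[0,2]$. Then (5.4) gives $\omega_2''(0)>0$, and consequently

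$$\langle\omega(a,b),q\rangle\ge c_0\epsilon^p. \tag{5.5}$$

The function $\epsilon^{-1}(\omega_2(\tau)-\omega_2(0))$ converges to $\varphi_{g_*}$ uniformly on $[0,2]$, and in $C^3$ near $0$. Its third derivative is thus positive on a fixed interval at $0$, so the function is positive there for $\tau>0$. On the rest of $[0,2]$ it is positive by uniform convergence. Hence $\omega_i(\tau)>\omega_i(0)>0$ for $i=1,2$ and $0<\tau\le2$.

For $\tau\ge2$, the bounds (5.3) give

$$\begin{aligned}\omega_1(\tau)^2-\omega_1(0)^2&\ge2\omega_1(0)\big(\omega_1(\tau)-\omega_1(0)\big)\ge-C\epsilon^p\tau,\\ \omega_2(\tau)^2-\omega_2(0)^2&\ge\epsilon^2\tau^2.\end{aligned}$$

The sum is positive for small $\epsilon$, because $p>2$. This proves (T2).

*The map and condition (T1).* The map $x\mapsto x+\mu SxS$ multiplies diagonal entries by $1+\mu$ and off-diagonal entries by $1-\mu$. Let $\bar x$ and $h$ be the preimages of $a$ and $u$ under it. With $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, define

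$$\bar M\bar x=S\bar xS,\qquad\bar Mh=ShS,\qquad\bar MX=X.$$

As $\epsilon\to0$, we have $-(1+\mu)\bar x\to\operatorname{diag}(1,0)$ and $-(1+\mu)h/\epsilon\to\operatorname{diag}(0,1)$. So $\bar M$ is well defined, satisfies (5.1), and tends to $I$.

The identity $S\omega(a+\tau X,b+\tau X)S=\omega(a-\tau X,b-\tau X)$ shows that $EX$ has zero diagonal. Thus $\ell$ is orthogonal to $EX$, to $E\bar x=\omega(a,b)$ and to $Eh=0$. It follows that $E^*\ell=0$.

When $\mu$ varies with $\bar x$ and $\bar M$ fixed, the coordinates move with velocity

$$\frac{(s,g,y)}{1+\mu}-\frac{2\,(0,0,y)}{1-\mu^2}.$$

By Euler's identity, the first term contributes a multiple of $\omega(a,b)$ to $\Phi_\mu$. Therefore

$$\langle\ell,\Phi_\mu\rangle=-\frac{2\epsilon}{1-\mu^2}\big(Y(g_*)\,\Omega_y(g_*,Y(g_*))+o(1)\big)<0 .$$

This proves (T1). Together with (5.4) and (5.5), it gives $0<\kappa=O(\epsilon)$. $\square$

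**Proposition 5.2.** *Let $1<p<2$. There is $\bar\mu=\bar\mu(\theta,p)\in(0,1)$ such that, at every level $\mu\in(0,\bar\mu)$, there are traps with arbitrarily small positive index.*

**Proof.** *Expansion.* For small $\epsilon>0$, use the coordinates

$$a=\begin{pmatrix}a_1/\epsilon&a_2\\a_2&a_3\end{pmatrix},\qquad b=\begin{pmatrix}\epsilon^{p-1}b_1&b_2\\b_2&b_3\end{pmatrix},\qquad\omega=\begin{pmatrix}\epsilon^{p-1}\omega_1&\omega_2\\ \omega_2&\omega_3\end{pmatrix}.$$

In these coordinates,

$$\langle a,b\rangle=\epsilon^{p-2}a_1b_1+2a_2b_2+a_3b_3. \tag{5.6}$$

With $b^0=\begin{pmatrix}0&b_2\\b_2&b_3\end{pmatrix}$, define

$$G=\frac\theta p(|b^0|^p)_{11},\qquad F=(|b^0|^p)_{22},\qquad A=\theta|a_3|^p+\theta F+(1-\theta)|a_3-b_3|^p,$$

and $\Omega=A^{1/p}-a_3-b_3$. All remainders below are meant in $C^2$ on compact subsets of $\{a_1>0,\ b_2>0,\ a_3<\min(0,b_3)\}$.

Apply (2.2) to $a$ and $a-b$. In both cases $\vartheta=O(\epsilon)$, so $\vartheta^2\lambda_1^p=O(\epsilon^{2-p})=o(1)$. This gives

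$$\begin{aligned}W_{11}&=(a_1/\epsilon)^p+pG-(1-\theta)p\,a_1^{p-1}b_1+o(1),\\W_{12}&=(a_1/\epsilon)^{p-1}\big(a_2-(1-\theta)b_2+o(1)\big),\\W_{22}&=A+o(1).\end{aligned}$$

Apply (2.2) again, to $W$, for which $\vartheta=O(\epsilon)$ and $\vartheta W_{12}=o(1)$. Since $\epsilon=o(\epsilon^{p-1})$, we obtain

$$\omega_1=a_1^{1-p}G-(2-\theta)b_1+o(1),\qquad\omega_2=-(2-\theta)b_2+o(1),\qquad\omega_3=\Omega+o(1). \tag{5.7}$$

*The limit functions.* Set $b_2=1$, $a_3=x$ and $b_3=y=2\sinh s$. The eigenvalues of $b^0$ are $\exp(s)$ and $-\exp(-s)$, and

$$G(y)=\frac\theta p\,\frac{\cosh((p-1)s)}{\cosh s},\qquad F(y)=\frac{\cosh((p+1)s)}{\cosh s}.$$

We claim that $N=F^{1/p}$ satisfies $N''(y)>0$. By evenness, assume $s\ge0$. Put $t_1=\tanh s$ and $t_2=\tanh((p+1)s)$. Differentiation gives

$$4p^2\cosh^2s\,\frac{N''}{N}=p^2(p+2)-(p-1)(p+1)^2t_2^2-(p+1)(p+2)t_1t_2+(2p+1)t_1^2 .$$

The right-hand side is at least its value at $t_2=1$, which is

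$$(1-t_1)\big(p^2+p+1-(2p+1)t_1\big)>0.$$

This proves the claim. Now $A^{1/p}$ is a weighted $p$-norm of $(x,N(y),x-y)$ and is strictly increasing in $N$. Hence $\Omega(x,y)$ has positive second derivative along every direction with nonzero $y$-component.

Next, $G^{1/p}$ is positive, has positive derivative on $(-\infty,0)$, and has zero derivative at $0$. It is therefore neither concave nor convex on $(-\infty,0)$. Fix a compact interval $\mathcal J\subset(-\infty,0)$ at whose endpoints $(G^{1/p})''$ has opposite signs.

As $x\to-\infty$, we have $\Omega_x\to-2$ and $\Omega_y\to-\theta$, uniformly for $y\in\mathcal J$. We can thus fix $R$ large, with $-R<\min\mathcal J$, so that at $x=-R$, for all $y\in\mathcal J$ and all small $\eta\ge0$,

$$\Omega_x<0,\qquad\Omega_y<0,\qquad G'+\eta\Omega_y>0,\qquad R>\frac{\Omega_y}{\Omega_x}\cdot\frac{pG+\eta\Omega}{G'}. \tag{5.8}$$

Note that $\Omega>0$ at these points.

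*The point and the direction.* Let $\ell=\operatorname{diag}(\epsilon^{1-p},\eta)$, so that $\langle\ell,\omega\rangle=\omega_1+\eta\omega_3$. For $y\in\mathcal J$, take the coordinates

$$a:(1,0,-R),\qquad b:(b_1,1,y),\qquad u:(u_1,0,u_3),\qquad v:(u_1b_1,v_2,1).$$

Determine $b_1$ from $\langle\ell,\omega(a,b)\rangle=0$. Then determine $u_1,u_3,v_2$ from the linear system $D\omega(a,b)[u,v]=0$. By (5.7), both problems are nondegenerate in the limit $\epsilon\to0$. For small $\epsilon$ they have solutions that are continuous in $y$ and converge uniformly to

$$b_1=\frac{G+\eta\Omega}{2-\theta}>0,\qquad u_1=\frac{G'}{pG+\eta\Omega}>0,\qquad u_3=-\frac{\Omega_y}{\Omega_x}<0,\qquad v_2=0. \tag{5.9}$$

The pair $(a,b)$ is regular for small $\epsilon$. Furthermore, $\langle\ell,q\rangle$ converges to

$$G''-2(p-1)u_1G'+p(p-1)u_1^2G+\eta\,D^2\Omega[(u_3,1),(u_3,1)].$$

At $\eta=0$ this equals $pG^{1-1/p}(G^{1/p})''$. Fix $\eta>0$ so small that (5.8) holds and this limit still has opposite signs at the endpoints of $\mathcal J$.

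*Condition (T2).* On bounded intervals of $\tau\geq0$, the function $\|\omega(a+\tau u,b+\tau v)\|^2$ converges in $C^2$ to

$$2(2-\theta)^2+\Omega(-R+\tau u_3,\,y+\tau)^2.$$

Along this ray $\Omega$ has positive initial value, zero initial slope and positive second derivative. So the displayed limit also has positive second derivative.

For all $\tau\geq0$, Lemma 2.1 gives $\omega_3\ge|u_3|\tau$ along the ray. This exceeds $\|\omega(a,b)\|$ for $\tau$ beyond a bound independent of $y$ and of small $\epsilon$. Since $D\omega(a,b)[u,v]=0$, these two facts prove (T2) for small $\epsilon$, uniformly in $y\in\mathcal J$.

*The map and condition (T1).* Define a quadratic form $Q_\mu$ on $\mathbb S^2\times\mathbb S^2$ by $Q_\mu(T_\mu(\xi,\xi'))=\langle\xi,\xi'\rangle$. It has signature $(3,3)$, and $Q_0$ is given by (5.6). Let $\Pi$ be the plane spanned by $(a,b)$ and $(u,v)$. Let $\mathcal H\supset\Pi$ be the kernel of the functional

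$$\Lambda(u',v'):=\langle\ell,D\omega(a,b)[u',v']\rangle=\sum_{i=1}^3(\lambda_iu_i'+\lambda_i'v_i').$$

By (5.7), its coefficients are bounded as $\epsilon\to0$, and

$$\lambda_1'\to-(2-\theta),\qquad\lambda_2\to0,\qquad\lambda_3\to\eta\Omega_x,\qquad\lambda_3'\to G'+\eta\Omega_y.$$

The following three statements hold for small $\epsilon$, uniformly in $y\in\mathcal J$.

(i) *$Q_0$ is positive definite on $\Pi$.* For $(a',b')\in\Pi$ we have $Q_0=\epsilon^{p-2}b_1(a_1')^2+a_3'b_3'$, and $\epsilon^{p-2}b_1\to\infty$. It suffices to check the line $a_1'=0$, which is spanned by $(a,b)-(u,v)/u_1$. For this vector, $a_3'=-R-u_3/u_1$ and $b_3'=y-1/u_1$. Both have negative limits by (5.8) and (5.9).

(ii) *The $Q_0$-normal of $\mathcal H$ is negative.* Its $Q_0$-value is a positive multiple of

$$\epsilon^{2-p}\lambda_1\lambda_1'+\tfrac12\lambda_2\lambda_2'+\lambda_3\lambda_3'\ \longrightarrow\ \eta\Omega_x(G'+\eta\Omega_y)<0.$$

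(iii) *$\Lambda(b,a)\ne0$.* The direction $(b,a)$ has $v_1'=\epsilon^{-p}$, and its other coordinates are bounded.

Fix $\epsilon$ so that (i)–(iii) and (T2) hold and $\langle\ell,q\rangle$ has opposite signs at the endpoints of $\mathcal J$. Put $(\bar x,\bar y)=T_\mu^{-1}(a,b)$. By continuity and compactness, there is $\bar\mu\in(0,1)$ such that, for $0<\mu<\bar\mu$ and $y\in\mathcal J$, statements (i) and (ii) hold for $Q_\mu$, and $\Lambda(\bar y,\bar x)\ne0$.

By (ii), $Q_\mu$ has signature $(3,2)$ on $\mathcal H$. By (i), $\Pi$ therefore extends to a three-dimensional subspace of $\mathcal H$ on which $Q_\mu$ is positive definite. Its preimage under $T_\mu$ is the graph of a positive definite map $\bar M$. This map satisfies (5.1) and $E^*\ell=0$. Also $\langle\ell,\Phi_\mu\rangle=\Lambda(\bar y,\bar x)\neq0$. We thus have a trap for each $y\in\mathcal J$.

The index (4.2) does not depend on the choice of the extension. It is continuous in $y$ and has opposite signs at the endpoints of $\mathcal J$. Hence it takes every sufficiently small positive value. $\square$

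## 6. Conclusions

For the spectral extension of (1.2) with $\theta\in(0,1]$, the global convergence theorem of [3] holds for monotone problems on a non-polyhedral symmetric cone exactly when $p=2$. For $p>2$ and $0<\mu_0<1$, and for $p<2$ and small $\mu_0>0$, it fails on open sets of strongly monotone affine problems and starting points, already in dimension three. On almost all of the homogeneous examples, removing the regularization gives termination in one step from almost every point.

The examples depend on the parameters of the algorithm, and we have not estimated the size of $\Gamma$, so the results do not say how often failure occurs in computation. The limit points are not stationary for $\Psi$, so the examples do not apply to variants that switch to gradient steps near singular Newton matrices. For $1<p<2$, it remains open whether the restriction to small $\mu_0$ can be removed.
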